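# Minimax Rates for Inference and Learning with SHAP Are Given by Minimum Cuts

Claude

*Autonomous unpublished manuscript*

## Abstract

De-biased estimators of the SHAP curve $\phi_a$, and of its powers $\theta_p=\mathbb E|\phi_a(X)|^p$, use a regression estimate and one density ratio for every coalition of features. The guarantees of Whitehouse, Sawarni and Syrgkanis (2026) deteriorate with the least accurate of these exponentially many ratios. We determine how far those guarantees can be improved, by proving matching upper and lower bounds in a structure-agnostic model with a fixed number of features.

Price each bipartition of the features by the error of its density ratio, and each pair of features by the cheapest bipartition separating them. The minimax rates depend on the ratio errors only through these minimum cuts. In particular, one accurate ratio suffices for the curve. If feature $a$ is independent of the others, the curve can be learned at the ordinary regression rate with no nuisance estimate at all. In contrast, the accuracy that existing inference results demand of the estimated curve cannot be reduced, even when every ratio is known. It is $n^{-1/4}$ for $p\ge2$, and $n^{-(2+\delta)/(4p+4\delta)}$ for $1\le p<2$ under a margin condition with exponent $\delta$.

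## 1 Introduction

SHAP (Lundberg and Lee, 2017) is often used to describe how an outcome $Y$ depends on features $X\in\mathbb R^d$. The function being explained is then the unknown regression $\mu_0(x)=\mathbb E[Y\mid X=x]$. With $w(S)=\frac1d\binom{d-1}{|S|}^{-1}$, the SHAP curve of feature $a$ is

$$
\phi_a(x)=\mathbb E\,\psi_a(x,X;\mu_0),\qquad 
\psi_a(x,x';f)=\sum_{S\not\ni a}w(S)\big\{f(x_{S\cup a},x'_{-(S\cup a)})-f(x_S,x'_{-S})\big\}.
$$

The usual global summaries are $\theta_p=\mathbb E|\phi_a(X)|^p$, with $p=1$ or $p=2$.

This definition evaluates $\mu_0$ at points spliced together from two observations. Removing the bias of an estimate $\hat\mu$ therefore involves the ratios

$$
\omega_S=\frac{d(P_S\otimes P_{-S})}{dP_X},\qquad S\subset[d],
$$

where $P_S$ is the law of $X_S$. Whitehouse, Sawarni and Syrgkanis (2026), henceforth WSS, use these ratios to build an orthogonal score for $\theta_p$ and an orthogonal loss for $\phi_a$. Suppose $\mu_0$ and $\omega_S$ are estimated with errors $\epsilon_\mu$ and $\epsilon_S$, and $\phi_a$ lies in a class of critical radius $r$. Their learner then has error of order $r+\epsilon_\mu\epsilon_{\max}$, where $\epsilon_{\max}=\max_S\epsilon_S$. They give no lower bounds.

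The errors $\epsilon_S$ can differ greatly. The ratio $\omega_a=\omega_{\{a\}}$ concerns the conditional law of one feature, which may be known by design. Other ratios describe the dependence between two large blocks. We ask which of them must be estimated well.

### 1.1 Our Contributions

Call a nonempty proper subset $S\subset[d]$ a *cut*. It *separates* $i$ and $j$ if it contains exactly one of them. Define

$$
\kappa_{ij}=\min_{S\text{ separates }i,j}\epsilon_S,\qquad \kappa_a=\max_{j\ne a}\kappa_{aj},\qquad \kappa=\max_{i\ne j}\kappa_{ij}.
$$

Thus $\kappa_a\le\epsilon_{\{a\}}$ and $\kappa_a\le\kappa\le\epsilon_{\max}$. Set $q=2$ for $p\ge2$, and $q=2(p+\delta)/(2+\delta)$ for $1\le p<2$, where $\delta$ is the margin exponent.

1. In Section 3, we show that given an estimate of $\phi_a$ with error $\epsilon_\phi$, the minimax rate for $\theta_p$ is
$$n^{-1/2}+\epsilon_\phi^q+\epsilon_\phi\kappa+\min\{\epsilon_\phi,\epsilon_\mu\kappa_a\}.$$
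Hence the exponents that WSS require of $\epsilon_\phi$ are sharp for every $p\ge1$, while their product conditions can be weakened. Our estimator needs no smoothing when $p<2$.

2. In Section 4.1, we show that the minimax rate for the curve is
$$r+\epsilon_\mu\kappa_a.$$
The learner of WSS is therefore optimal when all ratios are equally accurate. Otherwise it can be inconsistent in problems where the rate $n^{-1/2}$ is attainable.

3. In Section 4.2, we show that when the class containing $\phi_a$ is known, the minimax rate for $\theta_p$ is
$$n^{-1/2}+r^q+\epsilon_\mu\kappa_a.$$
Here the ratio $\omega_a$ suffices for both tasks.

### 1.2 Related Work

The structure-agnostic framework is due to Balakrishnan, Kennedy and Wasserman (2023). They, Bonvini et al. (2024), and Jin and Syrgkanis (2025) prove that squares and products of nuisance errors are unavoidable for several functionals, building on Robins et al. (2009). We adapt their confounding and quadratic perturbations. The general theory of Jin and Syrgkanis treats linear functionals of a regression, with one error budget for the representer. Our functional is nonlinear, and its many nuisances constrain one another. These constraints produce the minimum cuts.

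Gu et al. (2026), Gu (2026), and Hu and Simchi-Levi (2026) obtain sharp rates for a partially linear coefficient under budgets on localized complexity. We follow their worst-case-over-classes formulation and their use of finite orthogonal mixtures. Our upper bounds draw on orthogonal learning (Foster and Syrgkanis, 2023), doubly robust pseudo-outcomes (Kennedy, 2023), and balancing weights (Hirshberg and Wager, 2021). For $p=1$, the exponent $q$ is familiar from upper bounds in classification and policy evaluation (Audibert and Tsybakov, 2007; Luedtke and van der Laan, 2016).

Bhattacharjee, Frohnapfel and von Luxburg (2025) identify the kernel of the SHAP operator by triangularization. Lemma 2.1 puts that structure into a form suited to estimation. Lemma 2.2 uses anchored decompositions (Kuo et al., 2010) and the odds-ratio factorization of a joint law (Chen, 2007). Karakulev and Singh (2027) give minimax rates for a different target, the Shapley decomposition of explained variance under a known input law.

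## 2 Background

**Notation.** Fix $d\ge2$ and $p\ge1$. We write $\|\cdot\|_\nu$ for the $L^\nu(P_X)$ norm and $\|\cdot\|=\|\cdot\|_2$. Inner products and adjoints refer to $L^2(P_X)$. Define

$$
A_Sf(x)=\mathbb Ef(x_S,X_{-S}),\qquad T=\sum_{S\not\ni a}w(S)(A_{S\cup a}-A_S),\qquad C=I-A_{-a},
$$

so that $\phi_a=T\mu_0$. Constants in $\lesssim$, $\asymp$ and $O_{\mathbb P}$ depend only on $d$, $p$ and the constants in the assumptions below. As usual, suprema and selections over function classes are assumed measurable.

**Models and assumptions.** We observe $n$ i.i.d. copies of $Z=(X,Y)$.

> **Assumption 1.** $|Y|\le1$, and every $\omega_S$ exists and lies in $[1/\Lambda,\Lambda]$, for a fixed $\Lambda\ge2$.

> **Assumption 2** (imposed only when the target is $\theta_p$ with $p<2$)**.** For fixed $\delta,H>0$ and $c\in(0,1/4]$, the law of $|\phi_a(X)|$ has a density at most $Ht^{\delta-1}$ on $(0,c)$.

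These are the overlap condition (B1) and the margin condition of WSS. An atom at zero is allowed.

The learner receives fixed *pilots* $\hat\mu$ and $\hat\omega_S$, with values in $[-1,1]$ and $[1/\Lambda,\Lambda]$. It also knows *budgets* $\epsilon_\mu\le1$ and $\epsilon_S\in[0,\Lambda]$. The budget $\epsilon_S=\Lambda$ carries no information.

> **Pilot model.** The learner also receives $\hat\phi$ with $|\hat\phi|\le2$, and a budget $0<\epsilon_\phi\le\epsilon_\mu$. The law of $Z$ satisfies the assumptions and
> $$\|\hat\phi-\phi_a\|\le\epsilon_\phi,\qquad\|\hat\mu-\mu_0\|\le\epsilon_\mu,\qquad\|\hat\omega_S-\omega_S\|\le\epsilon_S\ \text{ for all cuts }S.$$

The restriction $\epsilon_\phi\le\epsilon_\mu$ is natural, since the empirical SHAP curve of $\hat\mu$ already has error $O_{\mathbb P}(\epsilon_\mu+n^{-1/2})$.

> **Class model.** The learner instead receives a class $\Phi$ of functions bounded by 2, and a radius $r\in[n^{-1/2},1]$. The law of $Z$ satisfies the assumptions, $\|\hat\mu-\mu_0\|_4\le\epsilon_\mu$, and $\|\hat\omega_S-\omega_S\|_4\le\epsilon_S$ for all cuts $S$. Moreover $\phi_a\in\Phi$, the set $\Phi-\phi_a$ is star-shaped about zero, and
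> $$\mathbb E\sup_{\Delta\in\mathcal H(r)}\frac1n\sum_{i=1}^n\sigma_i\Delta(X_i)\le r^2,\qquad \mathcal H(\tau):=\{\Delta\in\Phi-\phi_a:\|\Delta\|\le\tau\},$$
> where the $\sigma_i$ are Rademacher signs.

The two models and their norms correspond to Sections 3 and 4 of WSS. Their Section 4 is stated for the nuisances $\zeta_0^S(x,x')=\omega_S(x)/\omega_S(x_S,x'_{-S})$. Since $\omega_S(x)=\mathbb E\zeta_0^S(x,X)$, budgets on $\zeta_0^S$ and $\omega_S$ are interchangeable up to constants and an additive $n^{-1/2}$. The representers in their Section 3 are

$$\gamma_p=p\,\mathrm{sgn}(\phi_a)|\phi_a|^{p-1},\qquad\alpha_p=T^*\gamma_p.$$

We treat these as derived quantities with no separate pilots.

The *minimax risk* $\mathfrak R$ is the infimum of all $t$ with the following property. For every choice of pilots (and class), some possibly randomized estimator has error at most $t$ with probability at least $3/4$ under every law in the model. Error means absolute error for $\theta_p$ and $L^2(P_X)$ error for $\phi_a$.

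**Two structural lemmas.** Both are proved in Appendix A. The first says that $\phi_a$ determines $\mu_0$ up to a function of $x_{-a}$, through a polynomial in $T$.

> **Lemma 2.1.** Let
> $$\Pi=\prod_{k=1}^d(I-kT),\qquad U=\sum_{k=1}^dk\prod_{l<k}(I-lT).$$
> For bounded $f$, the function $\Pi f$ does not depend on $x_a$. Moreover $I=\Pi+UT$, $\;T\Pi=C\Pi=0$, and $T=TC$.

The second says that accurate ratios can replace inaccurate ones.

> **Lemma 2.2.** Let $\nu=2$ in the pilot model and $\nu=4$ in the class model. For every cut $S$, one can construct from the pilots and the sample a function $\tilde\omega_S$, with values in $[1/\Lambda,\Lambda]$, such that
> $$\|\tilde\omega_S-\omega_S\|_\nu=O_{\mathbb P}\Big(\max_{i\in S,\,j\notin S}\kappa_{ij}+n^{-1/2}\Big).$$

For example, the $\lceil\log_2d\rceil$ cuts given by the binary digits of the feature indices separate every pair. All other ratios inherit their accuracy.

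## 3 Optimal Inference on Powers of SHAP

Suppose one substitutes the pilots directly into the score of WSS. For $p\ge2$, their remainder bound is then of order $\epsilon_\phi^2+\epsilon_\mu\epsilon_\phi+\epsilon_\mu\epsilon_{\max}$. The next theorem shows which parts of this are necessary.

> **Theorem 3.1.** In the pilot model, for every $p\ge1$, every $n$, and all budgets,
> $$\mathfrak R(\theta_p)\asymp n^{-1/2}+\epsilon_\phi^q+\epsilon_\phi\kappa+\min\{\epsilon_\phi,\epsilon_\mu\kappa_a\}.$$

In particular, root-$n$ estimation requires $\epsilon_\phi=O(n^{-1/(2q)})$, even if the law of $X$ is known. The conditions on $\epsilon_\phi$ in Theorems 3.3 and 3.7 of WSS, after optimizing their smoothing parameter, read $\epsilon_\phi=o(n^{-1/(2q)})$. No other smoothing function or higher-order correction can improve this exponent. For mean absolute SHAP with $\delta=1$, the threshold is $n^{-3/8}$.

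### 3.1 An Estimator with Repaired Nuisances

We keep the score of WSS and change its inputs. The curve estimate is used to correct the part of $\hat\mu$ that depends on $x_a$. The representer is then made nearly orthogonal to the remaining error.

Split the sample into a bounded number of folds of size $\asymp n$. Each occurrence of $\hat A_S$ below denotes $A_S$ with its expectation replaced by an average over a fresh fold. Put $\hat A_S^*f=\tilde\omega_S\hat A_S(f/\tilde\omega_S)$, with $\tilde\omega_\emptyset=\tilde\omega_{[d]}=1$. Form $\hat T$ and $\hat T^*$ from these operators using the Shapley weights.

1. *Threshold the curve.* Let $t=\epsilon_\phi^{2/(2+\delta)}$ if $p<2$, and $t=0$ otherwise. Set $\check\phi=\hat\phi\,\mathbb 1\{|\hat\phi|>t\}$ and $\gamma=p\,\mathrm{sgn}(\check\phi)|\check\phi|^{p-1}$, where $\mathrm{sgn}(0)=0$.
2. *Repair the regression.* Set $\mu^{(0)}=\hat\mu$ and $\mu^{(k)}=\mu^{(k-1)}+k(\hat\phi-\hat T\mu^{(k-1)})$ for $k=1,\dots,d$. Let $\tilde\mu=\mu^{(d)}$.
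3. *Repair the representer.* Set $\alpha'=\hat T^*\gamma$ and $\tilde\alpha=\alpha'-\hat A_{-a}^*\alpha'$.

Let $\hat\theta$ be the average, over ordered pairs of distinct observations in a last fold, of

$$
m(Z,Z')=|\check\phi(X)|^p+\gamma(X)\{\psi_a(X,X';\tilde\mu)-\check\phi(X)\}+\tilde\alpha(X')\{Y'-\tilde\mu(X')\}.
$$

Appendix B proves the upper bound in Theorem 3.1, together with the following result.

> **Corollary 3.2.** Fix a law of $Z$, and let the pilots vary with $n$ so that $\epsilon_\mu,\kappa\to0$ and $\epsilon_\phi^q+\epsilon_\phi\kappa+\epsilon_\mu\kappa_a=o(n^{-1/2})$. Perform Steps 1–3 on an independent sample of size $\asymp n$, and compute $\hat\theta$ on $Z_1,\dots,Z_n$. Then $\hat\theta$ is asymptotically linear with the influence function of Theorem 3.3 of WSS. When its variance is positive, their confidence intervals remain valid.

### 3.2 Lower Bounds

The lower bounds hide a dependence between two features $i$ and $j$. Such a dependence leaves $\omega_S$ unchanged unless $S$ separates $i$ and $j$, so its strength can be as large as $\kappa_{ij}$. If $i=a$, it can be paired with a regression error that $\phi_a$ does not see. Otherwise we pair it with an error that does enter $\phi_a$, and is therefore limited by $\epsilon_\phi$.

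Appendix D carries this out near independent uniform features. The same obstructions occur near general laws.

> **Proposition 3.3.** Let $p\ge2$. Let $P_\circ$ be any law with $Y\in\{\pm1\}$, regression bounded by $1/2$, atomless feature marginals, and $2/\Lambda\le\omega_S\le\Lambda/2$. Suppose $\mathbb E[\gamma_p(X)\mid X_a]$ is not constant. Take the nuisances of $P_\circ$ as pilots, with any positive budgets. Then every estimator has error at least
> $$c(P_\circ)\big(\epsilon_\phi^2+\epsilon_\phi\kappa+\min\{\epsilon_\phi,\epsilon_\mu\kappa_a\}\big)$$
> with probability greater than $1/4$ under some law in the pilot model. The constant $c(P_\circ)>0$ does not depend on $n$ or the budgets.

## 4 Optimal Learning for the SHAP Curve

### 4.1 A Loss with One Density Ratio

We first turn feature $a$ into a binary treatment. Let $X'$ be an independent copy of $X$, and let $D\in\{0,1\}$ be a fair coin. Define the pair $V=(V^0,V^1)$ by $V^D=X$ and $V^{1-D}=(X'_a,X_{-a})$. Write $\nabla f(V)=f(V^0)-f(V^1)$, and set

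$$
\tilde\pi_j(V)=\frac{1/\tilde\omega_a(V^j)}{1/\tilde\omega_a(V^0)+1/\tilde\omega_a(V^1)},\qquad
\Gamma=\nabla\hat\mu(V)+(-1)^D\,\frac{Y-\hat\mu(X)}{\tilde\pi_D(V)}.
$$

The pseudo-outcome $\Gamma$ is nearly unbiased for $\nabla\mu_0(V)$. By Lemma 2.1, $\nabla\mu_0=K\phi_a$ with $K=\nabla U$, and $\Pi\phi_a=0$.

The operators $K$ and $\Pi$ are unknown, but they have unbiased estimates that involve no density ratio. Let $W=(W_0,\dots,W_d)$ consist of independent copies of $X$. In the formulas for $\Pi$ and $U$, replace each factor $I-kT$ by $I-k\mathsf T_k$, where $\mathsf T_kf=\psi_a(\cdot,W_k;f)$. Call the results $\Pi_W$ and $U_W$, and let $K_W=\nabla U_W$. With an independent copy $W'$ of $W$, our loss is

$$
\ell(\phi)=\{\Gamma-K_W\phi(V)\}\{\Gamma-K_{W'}\phi(V)\}+\Pi_W\phi(X)\,\Pi_{W'}\phi(X).
$$

Let $L_n$ be its average over $\asymp n$ independent blocks $(Z,X',D,W,W')$, drawn from data not used for $\tilde\omega_a$.

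> **Theorem 4.1.** In the class model, any $\hat\phi\in\Phi$ minimizing $L_n$ to within $r^2$ satisfies
> $$\|\hat\phi-\phi_a\|=O_{\mathbb P}(r+\epsilon_\mu\kappa_a).$$
> If $r\le\epsilon_\mu$, then $\mathfrak R(\phi_a)\asymp r+\epsilon_\mu\kappa_a$. The term $\epsilon_\mu\kappa_a$ is unavoidable even for a one-dimensional class.

*Remark 4.2.* The dependence on the worst ratio in Theorem 4.4 of WSS is a property of their estimator. Take $d\ge3$, $X$ uniform on $[-1,1]^d$, $\mu_0=0$, $s_i=\mathrm{sgn}(x_i)$, and $\Phi=\{bs_a:|b|\le1\}$. Let $\hat\mu=s_j/2$ for some $j\ne a$. Let every $\hat\zeta^S$ be exact, except that $\hat\zeta^{S_0\cup a}(x,x')=1+s_as_j/2$ for one nonempty $S_0\not\ni a,j$. Up to a constant, their population loss is $b^2/2+w(S_0)b/4$. Its minimizer is $b=-w(S_0)/4$, so their learner is inconsistent. Since $\kappa_a=0$, Theorem 4.1 gives the rate $n^{-1/2}$.

### 4.2 Powers of SHAP When the Class Is Known

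Inserting Theorem 4.1 into Theorem 3.1 leaves a term $r\kappa$, which involves all pairs of features. Knowledge of $\Phi$ lets us remove it by using balancing weights in place of $\tilde\alpha$.

> **Theorem 4.3.** In the class model, for every $p\ge1$,
> $$\mathfrak R(\theta_p)\lesssim n^{-1/2}+r^q+\epsilon_\mu\kappa_a.$$
> The reverse inequality holds if $p\ge2$ and $r\le\epsilon_\mu$, or if $p<2$ and $r\le\epsilon_\mu^{(4+2\delta)/(4+\delta)}$.

Suppose $X_a$ is known to be independent of $X_{-a}$, as in a randomized experiment. We may take $\hat\mu=0$ and every $\hat\omega_S=1$, and still $\kappa_a=0$. The curve is then learned at rate $r$, and $\theta_p$ at rate $n^{-1/2}+r^q$. Beyond overlap, nothing is assumed about the dependence among the other features.

The upper bounds of this section are proved in Appendix C and the lower bounds in Appendix D.

## 5 Conclusion

We found the minimax rates for the SHAP curve and its powers as functions of the accuracy of each nuisance. The known requirements on the curve estimate are sharp. The known requirements on the density ratios reduce to conditions on two minimum-cut quantities, and no further.

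Several questions remain. Our constants grow super-exponentially with $d$, and we have not determined the best dependence. Our upper bounds use bounded overlap, whereas the inference results of WSS need only a moment condition. Our estimators also use the budgets. Finally, the terms involving $r$ are sharp in the worst case over classes, and particular classes may allow better rates.

## A Proofs from Section 2

All upper bounds are trivial for bounded $n$, so we assume that the folds are nonempty.

Marginalizing Assumption 1 gives $\Lambda^{-1}P_{B\cup B'}\le P_B\otimes P_{B'}\le\Lambda P_{B\cup B'}$ for disjoint $B,B'$. By induction, every partition of $[d]$ into blocks $B$ satisfies

$$
\Lambda^{1-d}P_X\le\bigotimes_BP_B\le\Lambda^{d-1}P_X.\tag{1}
$$

Call a random point *mixed* if its law is at most $\Lambda^{d-1}P_X$. Any point spliced from independent copies of $X$ is mixed. In particular, $A_S,T,C,\Pi,U$ have norm $O(1)$ on $L^2(P_X)$, as they do in the supremum norm.

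The operator $A_S$ is a conditional expectation under $P_S\otimes P_{-S}$, so it is self-adjoint under that law. Changing measure gives

$$
A_S^*f=\omega_SA_S(f/\omega_S).\tag{2}
$$

**Proof of Lemma 2.1.** Let $\mathcal F_B$ be the space of bounded functions of $x_B$, and put

$$\mathcal V_k=\mathcal F_{-a}+\sum_{B\ni a,\ |B|\le k}\mathcal F_B.$$

If $f\in\mathcal F_{-a}$, then $A_{S\cup a}f=A_Sf$, so $Tf=0$.

Now let $f\in\mathcal F_B$ with $a\in B$, and let $S\not\ni a$. Then $A_Sf\in\mathcal F_{-a}$. Also $A_{S\cup a}f$ equals $f$ if $B\subset S\cup a$, and lies in $\mathcal V_{|B|-1}$ otherwise. The total weight of the sets with $B\subset S\cup a$ is the probability that $a$ comes last among $B$ in a random ordering, namely $1/|B|$. Hence

$$Tf\in f/|B|+\mathcal V_{|B|-1}.$$

It follows that $(I-kT)\mathcal V_k\subset\mathcal V_{k-1}$. Applying the commuting factors in the order $k=d,\dots,1$ shows that $\Pi f\in\mathcal V_0=\mathcal F_{-a}$ for every bounded $f$. Both $T$ and $C$ vanish on $\mathcal F_{-a}$, which gives $T\Pi=C\Pi=0$ and $T=TC$. The identity $I-\Pi=UT$ is a telescoping sum. ∎

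**Proof of Lemma 2.2.** Let $\varrho$ be the density of $P_X$ with respect to $\bigotimes_jP_j$, and let $\varrho_S$ be its marginals. By (1), we may take them bounded above and away from zero. We have $\omega_S=\varrho_S\varrho_{-S}/\varrho$. Write $\bar\kappa=\max_{i\in S,j\notin S}\kappa_{ij}$.

*Step 1: estimate $\omega_S$ up to a product.* Let $z$ be the feature vector of one observation, and define

$$
\partial_Bf(x)=\sum_{B'\subset B}(-1)^{|B\setminus B'|}f(x_{B'},z_{-B'}).
$$

Möbius inversion gives $f=\sum_B\partial_Bf$. The function $\partial_Bf$ depends only on $x_B$, and vanishes if $f$ does not depend on some coordinate in $B$.

Say that a cut *splits* $B$ if it separates two elements of $B$. For every cut $S'$ splitting $B$,

$$\partial_B\log\omega_{S'}=-\partial_B\log\varrho.$$

Each $B$ split by $S$ contains some $i\in S$ and $j\notin S$. It is therefore split by a cut $S(B)$ with $\epsilon_{S(B)}\le\bar\kappa$. Define

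$$
\Omega=\exp\sum_{B\text{ split by }S}\partial_B\log\omega_{S(B)},
$$

and define $\hat\Omega$ in the same way from the pilots. Both are bounded above and away from zero. The points $(X_{B'},z_{-B'})$ are mixed, so $\mathbb E_z\|\hat\Omega-\Omega\|_\nu^\nu\lesssim\bar\kappa^\nu$.

The function $\log(\Omega\varrho)$ is the sum of $\partial_B\log\varrho$ over those $B$ contained in $S$ or in its complement. Hence $\Omega(x)=\omega_S(x)f(x_S)g(x_{-S})$ for some positive $f$ and $g$.

*Step 2: remove $f$ and $g$.* Condition on $z$. Since $\int\omega_S(x_S,y)^{-1}P_{-S}(dy)=1$, a change of measure gives

$$
\mathbb E\frac{\Omega(X)}{\Omega(x_S,X_{-S})}=\frac{\mathbb Ef}{f(x_S)},\qquad
\mathbb E\frac{\Omega(X)}{\Omega(X_S,x_{-S})}=\frac{\mathbb Eg}{g(x_{-S})},\qquad
\mathbb E\,\Omega(X)=\mathbb Ef\;\mathbb Eg.
$$

Consequently,

$$
\omega_S(x)=\frac{\Omega(x)}{\mathbb E\,\Omega(X)}\cdot\mathbb E\frac{\Omega(X)}{\Omega(x_S,X_{-S})}\cdot\mathbb E\frac{\Omega(X)}{\Omega(X_S,x_{-S})}.
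$$

Obtain $\tilde\omega_S$ by substituting $\hat\Omega$, replacing expectations by averages over a fresh fold, and clipping to $[1/\Lambda,\Lambda]$. Every factor lies between positive constants. By Jensen's inequality and (1), the substitution costs $O(\|\hat\Omega-\Omega\|_\nu)$ in $L^\nu$. For each $x$, every average has $\nu$th central moment $O(n^{-\nu/2})$. Integrating over $x$ and applying Markov's inequality completes the proof. ∎

## B Upper Bounds from Section 3

We first bound the error made by linearizing $|u|^p$ at the thresholded estimate.

> **Lemma B.1.** Suppose $|\hat\phi|\le2$ and $\|\hat\phi-\phi_a\|\lesssim\epsilon$. Define $\check\phi$ and $\gamma$ by Step 1 of Section 3.1, with $\epsilon$ in place of $\epsilon_\phi$. Then
> $$0\le\theta_p-\mathbb E\big[|\check\phi|^p+\gamma(\phi_a-\check\phi)\big]\lesssim\epsilon^q.$$

*Proof.* Convexity gives the first inequality. For $p\ge2$, the second follows from Taylor's theorem on $[-2,2]$.

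Let $p<2$, and write $u=\phi_a(x)$ and $v=\hat\phi(x)$. If $|v|>t$, concavity of $y\mapsto y^{p/2}$ gives $|u|^p\le|v|^p+\frac p2|v|^{p-2}(u^2-v^2)$. The pointwise gap is then at most $\frac p2t^{p-2}(u-v)^2$. If $|v|\le t$, the gap is $|u|^p$, and $|u|>2t$ implies $|u|\le2|u-v|$. In all cases the gap is at most

$$(2t)^p\,\mathbb 1\{0<|u|\le2t\}+4t^{p-2}(u-v)^2.$$

By Assumption 2, its mean is $O(t^{p+\delta}+t^{p-2}\epsilon^2)=O(\epsilon^q)$. ∎

**Proof of Theorem 3.1, upper bound.** All functions in Steps 1–3 are bounded by constants. If a bounded $f$ is determined by earlier folds, then $\|(\hat A_S-A_S)f\|=O_{\mathbb P}(n^{-1/2})$.

The errors $e_k=\mu^{(k)}-\mu_0$ satisfy

$$
e_k=(I-kT)e_{k-1}+k(\hat\phi-\phi_a)+k(T-\hat T)\mu^{(k-1)}.
$$

Thus $e=\tilde\mu-\mu_0$ equals $\Pi e_0$ plus a term of norm $O_{\mathbb P}(\epsilon_\phi+n^{-1/2})$. Since $C\Pi=0$,

$$
\|e\|=O_{\mathbb P}(\epsilon_\mu+n^{-1/2}),\qquad\|Ce\|=O_{\mathbb P}(\epsilon_\phi+n^{-1/2}).\tag{3}
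$$

By (2) and Lemma 2.2,

$$
\|\alpha'-T^*\gamma\|=O_{\mathbb P}(\kappa+n^{-1/2}),\qquad\|\tilde\alpha-C^*\alpha'\|=O_{\mathbb P}(\kappa_a+n^{-1/2}).\tag{4}
$$

Condition on the earlier folds. By Lemma B.1,

$$\mathbb Em=\theta_p+O(\epsilon_\phi^q)+\langle\gamma,Te\rangle-\langle\tilde\alpha,e\rangle.$$

Using $T=TC$, and then (3) and (4), we obtain

$$
\begin{aligned}
\langle\gamma,Te\rangle-\langle\tilde\alpha,e\rangle&=\langle T^*\gamma-\alpha',Ce\rangle+\langle C^*\alpha'-\tilde\alpha,e\rangle\\
&=O_{\mathbb P}\big((\kappa+n^{-1/2})(\epsilon_\phi+n^{-1/2})+(\kappa_a+n^{-1/2})(\epsilon_\mu+n^{-1/2})\big).
\end{aligned}\tag{5}
$$

A U-statistic with bounded kernel has variance $O(1/n)$. Hence

$$|\hat\theta-\theta_p|=O_{\mathbb P}(n^{-1/2}+\epsilon_\phi^q+\epsilon_\phi\kappa+\epsilon_\mu\kappa_a).$$

If $\epsilon_\phi<\epsilon_\mu\kappa_a$, use instead the sample mean of $|\hat\phi(X)|^p$, whose error is $O_{\mathbb P}(n^{-1/2}+\epsilon_\phi)$. ∎

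**Proof of Corollary 3.2.** By Lemma B.1 and (5), the conditional bias is $o_{\mathbb P}(n^{-1/2})$.

We have $\|\check\phi-\phi_a\|\le\epsilon_\phi+t\to0$. For $p>1$, uniform continuity then gives $\|\gamma-\gamma_p\|\to0$. For $p=1$, the same conclusion follows from

$$
\mathbb P(\gamma\ne\gamma_p)\le\mathbb P(0<|\phi_a|\le2t)+\epsilon_\phi^2/t^2\lesssim t^\delta.
$$

Together with (3), (4) and $C^*T^*=T^*$, this shows that $m$ converges in $L^2$, in probability, to the score $m_0$ at the true nuisances. The centered U-statistic with kernel $m-m_0$ has conditional variance $o_{\mathbb P}(1/n)$. The Hoeffding projection of $m_0$ is the influence function computed by WSS. ∎

## C Upper Bounds from Section 4

The following lemma shows that evaluating at mixed points changes the localized complexity only by a constant.

> **Lemma C.1.** Let $O_1,\dots,O_{n'}$ be i.i.d., with $n'\le n$ and $n'\asymp n$. Let $\xi_1(O),\dots,\xi_J(O)$ be mixed points, with $J=O(1)$. Suppose $F_\Delta(O)=F(O;\Delta(\xi_1),\dots,\Delta(\xi_J))$, where $F(O;\cdot)$ is $O(1)$-Lipschitz on $[-4,4]^J$ and vanishes at zero. Then for $\tau\ge r$,
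> $$\mathbb E\sup_{\Delta\in\mathcal H(\tau)}\Big|\frac1{n'}\sum_iF_\Delta(O_i)-\mathbb EF_\Delta\Big|\lesssim\tau r.$$

*Proof.* Symmetrize. Since $0\in\mathcal H(\tau)$, absolute values cost only a factor of two. The inequality of Maurer (2016) states that, for $L$-Lipschitz functions $h_i:\mathbb R^J\to\mathbb R$ and any set of arrays $(y_{ij})$,

$$\mathbb E\sup_y\sum_i\sigma_ih_i(y_i)\le\sqrt2L\,\mathbb E\sup_y\sum_{i,j}\sigma_{ij}y_{ij}.$$

It therefore suffices to bound $\mathbb E\sup_\Delta\sum_{i\le n}\sigma_i\Delta(\xi_i)$ for i.i.d. copies of one mixed point. Passing from $n'$ to $n$ terms only increases this quantity.

Let $b_0=\Lambda^{1-d}$. The law $P_X$ is a mixture giving weight $b_0$ to the law of $\xi$. We may thus couple so that $X_i=\xi_i$ when $I_i=1$, where the $I_i$ are Bernoulli$(b_0)$ and independent of the $\xi_i$. Apply Jensen's inequality first to the signs with $I_i=0$, and then to the $I_i$:

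$$
\mathbb E\sup_\Delta\sum_i\sigma_i\Delta(X_i)\ge\mathbb E\sup_\Delta\sum_iI_i\sigma_i\Delta(\xi_i)\ge b_0\,\mathbb E\sup_\Delta\sum_i\sigma_i\Delta(\xi_i).
$$

The left side is at most $n\tau r$, because $(r/\tau)\mathcal H(\tau)\subset\mathcal H(r)$. ∎

**Proof of Theorem 4.1, upper bound.** Norms of functions of $V$ refer to the law of $V$.

*Bias.* The triple $(X_a,X_{-a},X_a')$ has density $1/\omega_a(X)$ with respect to $P_a\otimes P_{-a}\otimes P_a$. Hence $\pi_j=\mathbb P(D=j\mid V)$ is given by the formula for $\tilde\pi_j$ with the true ratio. Therefore

$$
\mathbb E[\Gamma\mid V]=K\phi_a(V)+b(V),\qquad b(V)=\sum_{j=0}^1(-1)^j\Big(\frac{\pi_j}{\tilde\pi_j}-1\Big)(\mu_0-\hat\mu)(V^j).
$$

Both $V^j$ are mixed, so Hölder's inequality and Lemma 2.2 give

$$
\|b\|=O_{\mathbb P}(\epsilon_\mu\kappa_a+n^{-1/2}).\tag{6}
$$

*Curvature.* By independence of the $W_k$, the operators $K_W$ and $\Pi_W$ have means $K$ and $\Pi$. The population loss is thus $L(\phi)=\mathbb E(\Gamma-K\phi(V))^2+\|\Pi\phi\|^2$. With $\Delta=\phi-\phi_a$,

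$$
L(\phi)-L(\phi_a)=\|K\Delta\|^2-2\langle b,K\Delta\rangle+\|\Pi\Delta\|^2\ge\tfrac12\|K\Delta\|^2+\|\Pi\Delta\|^2-2\|b\|^2.
$$

For any bounded $f$,

$$
Cf(X)=\mathbb E[(-1)^D\nabla f(V)\mid X],\tag{7}
$$

so $\|Cf\|\le\|\nabla f\|$. Lemma 2.1 gives $\Delta=\Pi\Delta+TCU\Delta$, and hence $\|\Delta\|\lesssim\|\Pi\Delta\|+\|K\Delta\|$. For a constant $c_0>0$, we conclude that

$$L(\phi)-L(\phi_a)\ge2c_0\|\Delta\|^2-2\|b\|^2.$$

*Localization.* The loss is a quadratic polynomial, with bounded coefficients, in the values of $\phi$ at boundedly many mixed points. So Lemma C.1 applies to $\ell(\phi_a+\Delta)-\ell(\phi_a)$.

Let $\tau_k=2^kM_0r$ for $k\ge0$, where $M_0\ge1$. By Markov's inequality, the probability that the deviation over $\mathcal H(\tau_k)$ exceeds $c_0\tau_k^2/4$ for some $k$ is $\lesssim\sum_kr/\tau_k=2/M_0$. Outside this event, the deviation at every $\Delta$ is at most $c_0(\|\Delta\|^2+M_0^2r^2)$.

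Put $\bar\epsilon=r+\epsilon_\mu\kappa_a$. Combining these bounds, with probability tending to one as $M\to\infty$,

$$
L_n(\phi)-L_n(\phi_a)\ge c_0\|\phi-\phi_a\|^2-M\bar\epsilon^2\quad\text{for all }\phi\in\Phi.\tag{8}
$$

Taking $\phi=\hat\phi$ proves the claim. ∎

**Proof of Theorem 4.3, upper bound.** Fix $M$ so that (8) holds with probability at least $0.9$, and work on that event. The set

$$\hat\Phi=\{\phi\in\Phi:L_n(\phi)\le\inf\nolimits_\Phi L_n+M\bar\epsilon^2\}$$

contains $\phi_a$ and lies in $\phi_a+\mathcal H(\tau)$, for a deterministic $\tau\asymp\bar\epsilon$ with $\tau\ge r$. Choose $\hat\phi\in\hat\Phi$ and apply Lemma B.1 with $\epsilon=\bar\epsilon$:

$$
\theta_p=\mathbb E[|\check\phi|^p-\gamma\check\phi]+\langle\gamma,\phi_a\rangle+O(\bar\epsilon^q).
$$

A sample mean estimates the first term at rate $n^{-1/2}$. It remains to estimate $\langle\gamma,\phi_a\rangle$.

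*The weights.* Take fresh independent blocks $(V_i,\Gamma_i)$ and $W^l$, for $i,l\le n'\asymp n$. For $\beta\in\mathbb R^{n'}$, define the linear functional

$$
G_\beta(\phi)=\frac1{n'^2}\sum_{i,l}\Big\{\gamma(W_0^l)\,[(I-\Pi_{W^l})\phi](W_0^l)-\beta_iK_{W^l}\phi(V_i)\Big\}.
$$

Let $B_0=p2^p\Lambda^2$, and let $\hat\beta$ minimize $\sup_{\phi\in\hat\Phi}|G_\beta(\phi-\hat\phi)|$ over $[-B_0,B_0]^{n'}$. Our estimate of $\langle\gamma,\phi_a\rangle$ is

$$G_{\hat\beta}(\hat\phi)+\frac1{n'}\sum_i\hat\beta_i\Gamma_i.$$

Writing $\bar K=\frac1{n'}\sum_lK_{W^l}$, its error equals

$$
G_{\hat\beta}(\hat\phi-\phi_a)+\{G_0(\phi_a)-\langle\gamma,\phi_a\rangle\}+\frac1{n'}\sum_i\hat\beta_i\{\Gamma_i-\bar K\phi_a(V_i)\}.\tag{9}
$$

*The first term.* Define $\beta^*(V)=\mathbb E[(-1)^D(T^*\gamma)(X)\mid V]$. By (2), $|\beta^*|\le B_0$. By (7) and $T=TC$,

$$\mathbb E[\beta^*(V)\nabla f(V)]=\langle T^*\gamma,Cf\rangle=\langle\gamma,Tf\rangle.$$

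Take $f=U\phi$ and use $TU=I-\Pi$. This shows that, for the weights $\beta_i^*=\beta^*(V_i)$, every summand of $G_{\beta^*}(\phi)$ has mean zero.

Grouping pairs $(i,l)$ by $l-i$ modulo $n'$ writes $G_{\beta^*}$ as a mean of $n'$ averages of i.i.d. terms. Lemma C.1 applies to each. By the choice of $\hat\beta$,

$$
|G_{\hat\beta}(\hat\phi-\phi_a)|\le\sup_{\phi\in\hat\Phi}|G_{\beta^*}(\phi-\hat\phi)|\le2\sup_{\Delta\in\mathcal H(\tau)}|G_{\beta^*}(\Delta)|=O_{\mathbb P}(\bar\epsilon r).
$$

*The other terms.* Since $\Pi\phi_a=0$, the second term of (9) is a centered average of bounded variables, and is $O_{\mathbb P}(n^{-1/2})$. For the third, write

$$\Gamma_i-\bar K\phi_a(V_i)=(\Gamma_i-\mathbb E[\Gamma_i\mid V_i])+b(V_i)+(K-\bar K)\phi_a(V_i).$$

The weights are bounded and depend on the fresh data only through the $V_i$ and $W^l$. Conditioning on these shows that the first part contributes $O_{\mathbb P}(n^{-1/2})$. The second contributes $O_{\mathbb P}(\|b\|)$, which is bounded in (6). The third contributes $O_{\mathbb P}(n^{-1/2})$, because $\mathbb E|(K-\bar K)\phi_a(V_i)|\lesssim n^{-1/2}$.

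The total error is $O_{\mathbb P}(n^{-1/2}+\bar\epsilon^q+\bar\epsilon r+\epsilon_\mu\kappa_a)$. Since $1\le q\le2$, this is the stated rate. ∎

## D Proofs of the Lower Bounds

### D.1 A Testing Lemma

Take $X\in[-1,1]^d$ and $Y\in\{\pm1\}$. Densities are relative to the uniform law. A feature density $\varrho$ and a regression $\mu$ give the joint density $f=\varrho(1+y\mu)$.

Write $s_i=\mathrm{sgn}(x_i)$. For a chosen $j\ne a$, let $u_l=\mathrm{sgn}\sin(2^l\pi x_j)$, $l\ge1$. These functions are centered, orthonormal and $\pm1$-valued.

> **Lemma D.1.** Let $f_\circ\ge1/2$ and $f_l=f_\circ+u_lg$ be densities, where $f_\circ$ and $g$ do not depend on $x_j$. Let $N=\lceil4\exp(2n\int g^2)\rceil$. Suppose that, for each $l\le N$, the targets under $f_l$ and $f_\circ$ are at distance at least $\varepsilon$. Then no estimator has error less than $\varepsilon/2$ with probability at least $3/4$ under all of these laws.

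*Proof.* We have $\int f_lf_{l'}/f_\circ=1+\mathbb 1\{l=l'\}\int g^2/f_\circ$. Hence

$$\chi^2\Big(\frac1N\sum_lf_l^{\otimes n}\,\Big\|\,f_\circ^{\otimes n}\Big)\le\frac{\exp(2n\int g^2)}N\le\frac14.$$

The total variation distance is at most $1/4$, so the two error probabilities of any test sum to at least $3/4$. An estimator as described would give a test whose errors sum to at most $1/2$. ∎

### D.2 Proofs of Theorems 3.1, 4.1 and 4.3, Lower Bounds

It suffices to obtain each term of each rate separately. In every construction, the base law has $\varrho=1$ and a regression $\mu_\circ$ that is an odd function of $x_a$ alone, with $|\mu_\circ|\le1/2$. Its SHAP curve is $\phi_\circ=\mu_\circ$. The pilots are $\hat\mu=\hat\phi=\mu_\circ$ and $\hat\omega_S=1$. Except in case (b) below, every SHAP curve has modulus at least $1/4$, so Assumption 2 holds trivially.

**The term involving $\kappa_a$.** Assume $\kappa_a>0$, and choose $j$ with $\kappa_{aj}=\kappa_a$. Put

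$$\lambda=\frac{\kappa_a}{4\Lambda},\qquad\eta=\frac14\min\{\epsilon_\mu,\epsilon_\phi/\kappa_a\}.$$

In the class model, put $\eta=\epsilon_\mu/4$ instead. Let

$$
\mu_\circ=s_a/2,\qquad\varrho_l=1+\lambda s_au_l,\qquad\mu_l=(\tfrac12-\lambda\eta)s_a+\eta u_l.
$$

Then $\varrho_l\mu_l=\mu_\circ+u_l\{\eta+\lambda(\frac12-\lambda\eta)\}$, so $f_l$ has the form required by Lemma D.1.

If $S$ does not separate $a$ and $j$, then $\omega_S=1$ exactly. Otherwise $\omega_S=1/\varrho_l\in[4/5,4/3]$, and

$$|\omega_S-1|\le4\lambda/3\le\kappa_{aj}\le\epsilon_S.$$

Also $|\mu_l-\mu_\circ|\le5\eta/4\le\epsilon_\mu$. The SHAP curve is $\phi_l=(\frac12-\lambda\eta)s_a$, and $\lambda\eta\le\epsilon_\phi$ in the pilot model. Both the curve and $\theta_p$ move by order $\lambda\eta$. For the curve we may measure error under the uniform law, since $\varrho_l\ge3/4$.

In the class model, take $\Phi=\{bs_a:|b|\le1\}$. Its localized complexity is at most $r/\sqrt n\le r^2$. This gives the terms $\min\{\epsilon_\phi,\epsilon_\mu\kappa_a\}$ and $\epsilon_\mu\kappa_a$ in the respective models.

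**The term $\epsilon_\phi\kappa$.** If $\kappa=\kappa_a$, this term is dominated by the previous one. Otherwise $\kappa=\kappa_{ij}$ for some $i,j\ne a$. Put $\lambda=\kappa/(4\Lambda)$ and $\eta=\epsilon_\phi/4$, and let

$$
\mu_\circ=s_a/2,\qquad\varrho_l=1+\lambda s_iu_l,\qquad\mu_l=s_a(\tfrac12+\lambda\eta-\eta s_iu_l).
$$

Then $\varrho_l\mu_l=\mu_\circ+u_ls_as_i\{\lambda(\frac12+\lambda\eta)-\eta\}$, so Lemma D.1 applies. The budgets for $\omega_S$ and $\mu_0$ hold as before.

To compute the curve, note that $A_S\mu_l=0$ when $a\notin S$. The function $A_{S\cup a}(s_as_iu_l)$ equals $s_as_iu_l$, $0$, or $\lambda s_a$, according as $S$ contains both, one, or neither of $i,j$. Each case has Shapley weight $1/3$. Therefore

$$
\phi_l=s_a\big(\tfrac12+\tfrac23\lambda\eta-\tfrac13\eta s_iu_l\big),\qquad\mathbb E_l|\phi_l|=\tfrac12+\tfrac13\lambda\eta.
$$

We have $|\phi_l-\phi_\circ|\le\epsilon_\phi$. By Jensen's inequality, $\theta_p$ increases by at least $(\frac12+\frac13\lambda\eta)^p-2^{-p}\gtrsim\epsilon_\phi\kappa$.

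**The terms $\epsilon_\phi^q$, $r$ and $r^q$.** Let $\epsilon=\epsilon_\phi$ or $\epsilon=r$, according to the model. Keep $\varrho=1$, and set $\mu_l=\mu_\circ+h(x_a)u_l$, where $h$ is odd and $\|h\|\le\epsilon/2$. Then

$$\phi_l=\mu_\circ+\tfrac12hu_l.$$

Lemma D.1 applies with $g=yh$, and all $L^2$ budgets hold. We make two choices of $(\mu_\circ,h)$.

*(a) The curve, and $\theta_p$ for $p\ge2$.* Take $\mu_\circ=s_a/2$ and $h=\epsilon s_a/2$. The curve moves by $\epsilon/4$. For $p\ge2$, Jensen's inequality gives

$$\mathbb E|\phi_l|^p\ge(\tfrac14+\tfrac{\epsilon^2}{16})^{p/2}\ge2^{-p}(1+\epsilon^2/4).$$

The $L^4$ budget holds when $r\le\epsilon_\mu$.

*(b) $\theta_p$ for $p<2$.* Put $t=\epsilon^{2/(2+\delta)}/24$ and $\rho=\min\{H,1\}t^\delta/8$. On $\{|x_a|\le\rho\}$, let

$$\mu_\circ=s_a\,t\,(1+|x_a|/\rho),\qquad h=6\mu_\circ.$$

Elsewhere let $\mu_\circ=s_a/2$ and $h=0$. Then $|\mu_l|\le1$, and

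$$\|h\|\le12t\rho^{1/2}\le\epsilon/2,\qquad\|h\|_4\le12t\rho^{1/4}\le\epsilon^{(4+\delta)/(4+2\delta)}.$$

Thus the $L^4$ budget holds under the condition in Theorem 4.3.

Given $|X_a|\le\rho$, the variable $|\phi_\circ|$ is uniform on $[t,2t]$. Under the same conditioning, $|\phi_l|=|1+3u_l||\phi_\circ|$ is an equal mixture of uniforms on $[2t,4t]$ and $[4t,8t]$. Outside this event, both moduli equal $1/2$. On $(0,c)$, both densities are therefore supported in $[t,8t]$ and bounded by $\rho/t$. Since $\rho/t\le Hv^{\delta-1}$ for $v\in[t,8t]$, Assumption 2 holds. Finally, $\theta_p$ increases by at least $(2^p-1)\rho t^p\gtrsim\epsilon^q$.

*The class.* In either case, take $\Phi$ to be the convex hull of $\phi_\circ,\phi_1,\dots,\phi_N$. It is star-shaped about each member. Translating a class or taking its convex hull does not change its Rademacher complexity. We use the finite-class bound

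$$\mathbb E\max_{y\in\mathcal Y}\sum_i\sigma_iy_i\le\max_{y\in\mathcal Y}|y|_2\sqrt{2\log|\mathcal Y|}.$$

Since $u_l^2=1$ and $N+1\le6\exp(2n\|h\|^2)$, the localized complexity is at most

$$
\frac{\|h\|}2\sqrt{\frac{2\log(N+1)}n}\le\|h\|\sqrt{\|h\|^2+1/n}\le r^2.
$$

So all these laws belong to the class model.

**The term $n^{-1/2}$.** Fix the regression $\mu_\circ=\frac14s_a(1+\mathbb 1\{|x_a|>1/2\})$. Compare $\varrho=1$ with $\varrho=1+\lambda\,\mathrm{sgn}(|x_a|-1/2)$, where $\lambda=1/(3\sqrt n)$. All pilots are exact under both laws, and we may take $\Phi=\{\mu_\circ\}$. The $\chi^2$ divergence of the samples is $(1+\lambda^2)^n-1<1/4$, while $\theta_p$ differs by $\frac\lambda2(2^{-p}-4^{-p})$. The testing argument of Lemma D.1 completes the proof. ∎

### D.3 Proof of Proposition 3.3

Choose a function $v(x_a)$, centered under $P_\circ$, with $|v|\le1$ and $\langle\gamma_p,v\rangle<0$. The marginals are atomless, so each coordinate carries functions $R_l(x_i)$, $l\ge1$, that are independent fair signs under its marginal. Relative to the feature law of $P_\circ$, let

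$$
\varrho_l=(1+\lambda v_1u_l)/z_l,\qquad\mu_l=\mu_\circ+\eta v_2(u_l-\lambda v_1),
$$

where $z_l$ normalizes $\varrho_l$. We use three choices, with $i,j$ selected as in Section D.2 and a small constant $c_1=c_1(\Lambda)$.

| Case | $u_l$ | $v_1$ | $v_2$ | $\lambda$ | $\eta$ |
|---|---|---|---|---|---|
| (i) | $R_l(x_j)$ | $v$ | $1$ | $c_1\kappa_a$ | $\frac14\min\{\epsilon_\mu,\epsilon_\phi/\kappa_a\}$ |
| (ii) | $R_l(x_i)R_l(x_j)$ | $1$ | $v$ | $c_1\kappa$ | $\epsilon_\phi/4$ |
| (iii) | $R_l(x_j)$ | $0$ | $v$ | $0$ | $\epsilon_\phi/4$ |

Case (ii) is needed only if $\kappa>\kappa_a$.

We repeatedly use one consequence of (1) and Bessel's inequality. If $u_l$ times a fixed bounded function is integrated over coordinates that include an argument of $u_l$, the result tends to zero pointwise as $l\to\infty$. The same holds for each factor $R_l$. In particular, $z_l\to1$.

*Budgets.* The ratio $\omega_S$ is multiplied by

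$$\mathbb E_\circ[\varrho_l\mid X_S]\;\mathbb E_\circ[\varrho_l\mid X_{-S}]\,/\,\varrho_l=1+O(\lambda).$$

For small $c_1$, this preserves Assumption 1 and meets the budget of every cut separating the chosen pair. For any other cut, one conditional expectation equals $\varrho_l$ and the other tends to 1. Its positive budget is therefore met for large $l$.

The Shapley computations of Section D.2 now hold up to $o(1)$ in $L^2$. In the three cases they give, respectively,

$$
\phi_l-\phi_\circ=-\lambda\eta v,\qquad\tfrac13\eta v(u_l-\lambda)-\tfrac13\lambda\eta v,\qquad\tfrac12\eta vu_l.
$$

So the budgets for $\phi_a$ and $\mu_0$ hold for large $l$.

*Separation.* In cases (i) and (ii), use $|\phi_l|^p\ge|\phi_\circ|^p+\gamma_p(\phi_l-\phi_\circ)$. In case (ii), also note that $\mathbb E_l[\gamma_pv(u_l-\lambda)]\to0$. In both cases $\theta_p$ increases by at least $\frac13\lambda\eta|\langle\gamma_p,v\rangle|-o(1)$.

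In case (iii), $\theta_p$ tends to

$$
\tfrac12\mathbb E|\phi_\circ+\tfrac\eta2v|^p+\tfrac12\mathbb E|\phi_\circ-\tfrac\eta2v|^p\ \ge\ \mathbb E\big(\phi_\circ^2+\tfrac{\eta^2}4v^2\big)^{p/2}\ \ge\ \theta_p(P_\circ)+\tfrac{\eta^2}4\,\mathbb E[|\phi_\circ|^{p-2}v^2].
$$

The last expectation is positive because $\langle\gamma_p,v\rangle\ne0$.

*Indistinguishability.* We have $(1+\lambda v_1u_l)(u_l-\lambda v_1)=u_l(1-\lambda^2v_1^2)$. The likelihood ratio to $P_\circ$ is thus $\mathcal L_l=(1+u_lg)/z_l$, for a fixed bounded $g$. For each $l$, it follows that $\mathbb E_\circ[\mathcal L_l\mathcal L_{l'}]\to1$ as $l'\to\infty$.

Pass to a subsequence on which $(\mathbb E_\circ[\mathcal L_l\mathcal L_{l'}])^n\le9/8$ for $l\ne l'$. The diagonal terms are bounded for fixed $n$. A uniform mixture of sufficiently many of the $n$-fold laws therefore has $\chi^2$ divergence at most $1/4$ from $P_\circ^{\otimes n}$. We conclude as in Lemma D.1. ∎
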